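\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Merging Is Reweighting: A Short Proof of the\\ KeepKV Error Bound for KV Cache Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging entries of the key-value (KV) cache saves memory in language model inference, but it changes the attention output at later steps. For their method KeepKV, Tian et al.\ bound this change by $2\epsilon(1+\epsilon)\gamma/(1-\epsilon)^2$, where $\epsilon$ is the relative error of the predicted attention scores and $\gamma$ is the spread of the values. Their proof expands a difference of two quotients into a double sum and then estimates two ratios. We give a proof that uses one substitution and one triangle inequality. The merged cache acts as the original cache with every weight multiplied by a factor within $\epsilon$ of one, and placing the origin at the merged output removes its normalizer from the calculation. Under the same hypotheses, this gives the stronger bound $2\epsilon\gamma$. The same identity also yields the lossless cases of KeepKV and, with a short additional argument, the optimal constant.
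\end{abstract}

\section{Introduction}

A Transformer language model keeps the keys and values of earlier tokens in a cache whose size is proportional to the context length. Eviction methods shrink this cache by deleting entries \cite{h2o}, while merging methods replace several entries by one \cite{cam,d2o}. In both cases, one wants to know how far the attention output can move.

Tian et al.\ \cite{keepkv} answer this question for KeepKV, which merges entries according to predictions of their future attention scores. Their main guarantee is the multi-step bound
\begin{equation}\label{eq:old}
\Theta<\frac{2\epsilon(1+\epsilon)\gamma}{(1-\epsilon)^2}
\end{equation}
on the output perturbation $\Theta$. It is their Theorem~5 for two merged entries and their Theorem~8 for any number. Their single-step lossless theorem is the case of exact predictions. To our knowledge, the derivation in their appendix is the only existing proof of \eqref{eq:old}. Most of that derivation deals with the fact that the outputs before and after merging have different normalizers.

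In this paper, we show that the two normalizers never need to be compared. First, we move the origin to the merged output, so that its numerator vanishes. Second, we multiply that numerator by the prediction ratio of the merged entry, so that the merging rule can be substituted directly. Our contributions are as follows:
\begin{itemize}
\item We give a one-paragraph proof of the KeepKV bound, for any number of merged entries and every $\epsilon<1$, in the stronger form $\Theta\le2\epsilon\gamma$. The proof uses no earlier result.
\item We recover the lossless cases of KeepKV from the same identity.
\item We determine the optimal constant, and we show that the accuracy hypothesis on the merged entry, which the original proof also uses, cannot be dropped.
\end{itemize}

\section{Related Work}

The relevant work concerns \textbf{merging}, \textbf{eviction} and \textbf{perturbed averages}.

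\textbf{KV Cache Merging.} The merging rule, the hypotheses and the bound \eqref{eq:old} are due to Tian et al.\ \cite{keepkv}. Weighting a merged token by its size appears earlier in ToMe \cite{tome}. Yang and Li \cite[Theorem C.1]{yangli} bound the error of a summary entry at a future query by separating the error in its total attention mass from the error in the distribution within the merged set. RefineKV \cite{refinekv} uses a similar two-term decomposition for clusters represented by their means. Our proof does not split the error.

\textbf{KV Cache Eviction.} CAOTE \cite{caote} expresses the error of evicting an entry through the difference between its value and the attention output. We also measure values from an attention output, namely the one after compression.

\textbf{Perturbed Averages.} Writing the error of a quotient as a sum of centered residuals is a classical device for ratio estimators \cite{cochran}, and we claim no novelty for it. Our observation is that a KeepKV merge takes exactly this form after one rescaling. The sharp total variation bound for a reweighted distribution is also known, from work on Hilbert's projective metric \cite{rkw,cohen}. It is needed only for the optimal constant, and we reprove it there.

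\section{Methodology}

\subsection{Preliminary: Attention with a Merged Cache}

Fix an attention head and any decoding step after the merge, with query $q\in\mathbb R^d$. We omit the step index, which is $t'$ in \cite{keepkv}. Without the merge, the cache at this step has entries $i\in[n]=\{1,\dots,n\}$, with keys $k_i$, values $v_i$ and vote counts $p_i>0$. The scores, attention weights and output are
\begin{equation}
s_i=e^{q\cdot k_i/\sqrt d},\qquad
A_i=\frac{p_is_i}{\sum_{l=1}^np_ls_l},\qquad
o=\sum_{i=1}^nA_iv_i .
\end{equation}

KeepKV replaces a nonempty set $M\subseteq[n]$ by one new entry $r$. Given predicted scores $\hat s_j>0$ for $j\in M$, it defines $p_r$, $\hat s_r$ and $v_r$ by
\begin{equation}\label{eq:merge}
p_r=\sum_{j\in M}p_j,\qquad
p_r\hat s_r=\sum_{j\in M}p_j\hat s_j,\qquad
p_r\hat s_rv_r=\sum_{j\in M}p_j\hat s_jv_j .
\end{equation}
Thus $v_r$ is the convex combination of the merged values with coefficients $\pi_j=p_j\hat s_j/(p_r\hat s_r)$. The new key is
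\begin{equation}\label{eq:key}
k_r=C\sum_{j\in M}\pi_jk_j,\qquad
C=\frac{\ln\hat s_r}{\sum_{j\in M}\pi_j\ln\hat s_j},
\end{equation}
and the rule is defined when the last denominator is nonzero. Let $s_r=e^{q\cdot k_r/\sqrt d}$ be the actual score of the new entry, and let $U=[n]\setminus M$. The merged output and the perturbation are
\begin{equation}
o'=\frac{\sum_{i\in U}p_is_iv_i+p_rs_rv_r}{\sum_{i\in U}p_is_i+p_rs_r},
\qquad \Theta=\|o-o'\| .
\end{equation}

\subsection{Rethinking the Error Bound}

\textbf{Hypotheses.} The bound \eqref{eq:old} is proved in \cite{keepkv} under two conditions:
\begin{align}
|1-\hat s_j/s_j|&\le\epsilon<1 &&\text{for } j\in M\cup\{r\},\tag{H1}\\
\|v_i-v_j\|&\le\gamma &&\text{for } i\in[n],\ j\in M.\tag{H2}
\end{align}
The statement there leaves the index in (H1) unquantified, and the proof applies it to $r$ twice. Section~\ref{sec:ablation} shows that the bound is false without this index. Also, the strict inequality \eqref{eq:old} must be read as $\Theta=0$ when $\epsilon\gamma=0$.

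\textbf{A Free Scale Factor.} The merged value is built from predicted scores, whereas attention weights it by the actual score $s_r$. However, an average is unchanged when all its weights are multiplied by one number. Multiplying by $\hat s_r/s_r$ gives the merged entry exactly its predicted weight, and by \eqref{eq:merge} it then splits back into the original entries. The unmerged entries acquire the factor $\hat s_r/s_r$, which (H1) already controls.

\subsection{Method: Merging as Reweighting}

\textbf{Main Bound.} Combining this rescaling with a change of origin gives our main result.

\begin{theorem}\label{thm:main}
Under (H1) and (H2), we have $\Theta\le2\epsilon\gamma$. In particular, \eqref{eq:old} holds whenever $\epsilon\gamma>0$, and $\Theta=0$ otherwise.
\end{theorem}

\begin{remark}
The complete proof is in Appendix~\ref{app:main}. It writes $o-o'$ as an average of the vectors $(1-\rho_i)(v_i-o')$, where $|1-\rho_i|\le\epsilon$ and $\|v_i-o'\|\le2\gamma$. It does not use \eqref{eq:key}, so it applies to any merged key that satisfies (H1), and in any norm.
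\end{remark}

\textbf{Lossless Merging.} The perturbation vanishes when all weights are multiplied by the same factor. This gives the next lemma (proof in Appendix~\ref{app:lossless}). Together with the case $\epsilon=0$ above, it recovers Theorem~3 and Lemmas~6 and~9 of \cite{keepkv}, where identical entries are likewise given identical predictions.

\begin{lemma}\label{lem:lossless}
We have $\Theta=0$ if (a) $\hat s_j=s_j$ for all $j\in M$, or (b) all entries of $M$ have the same key and the same predicted score.
\end{lemma}

\textbf{Optimal Constants.} The following refinements are not needed for \eqref{eq:old}. Write $A_M=\sum_{j\in M}A_j$ for the attention mass of the merged set.

\begin{theorem}\label{thm:sharp}
Under (H1) and (H2),
\[
\text{(a)}\quad\Theta\le\frac{2\epsilon}{1-\epsilon}\,A_M\gamma,
\qquad\qquad
\text{(b)}\quad\Theta\le\frac{\epsilon}{1+\sqrt{1-\epsilon^2}}\,\gamma .
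\]
For each $\epsilon\in(0,1)$, neither constant can be decreased.
\end{theorem}

The inequalities are proved in Appendix~\ref{app:sharp}, and their optimality in Appendix~\ref{app:example}.

\section{Evaluation of the Bounds}

\subsection{Comparison of Constants}

Table~\ref{tab:constants} evaluates the three bounds that depend only on $\epsilon$ and $\gamma$. The original bound is about four times the optimal one for small $\epsilon$, and it diverges as $\epsilon\to1$. The other two stay bounded.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
\toprule
Bound on $\Theta/\gamma$ & $\epsilon=0.1$ & $\epsilon=0.3$ & $\epsilon=0.5$ & $\epsilon=0.8$\\
\midrule
Tian et al.\ \cite{keepkv} & 0.272 & 1.592 & 6.000 & 72.000\\
Theorem~\ref{thm:main} & 0.200 & 0.600 & 1.000 & 1.600\\
Theorem~\ref{thm:sharp}(b), optimal & 0.050 & 0.154 & 0.268 & 0.500\\
\bottomrule
\end{tabular}
\caption{The three bounds, rounded to three decimals.}
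\label{tab:constants}
\end{table}

\subsection{Ablation of the Accuracy Hypothesis}\label{sec:ablation}

Accurate predictions for the entries of $M$ do not force an accurate prediction for $r$, because the factor $C$ in \eqref{eq:key} is unbounded. For every $\epsilon\in(0,1)$ and $\gamma>0$, Appendix~\ref{app:example} gives a three-entry cache that satisfies (H2), satisfies (H1) for $j\in M$, and has $\Theta=\gamma/2$. At $\epsilon=0.1$, this exceeds the right side of \eqref{eq:old}, which is $22\gamma/81$. Hence the index $r$ cannot be removed from (H1), either here or in \cite{keepkv}.

\section{Conclusion}

A KeepKV merge reweights the original cache by factors within $\epsilon$ of one. When the values are measured from the merged output, this fact and the triangle inequality prove the multi-step error bound, with a better constant. The lossless cases and the optimal bound follow from the same reweighting.

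\appendix

\section{Theoretical Analysis}

We first prove the main theorem. The remaining subsections treat the lossless cases, the refined bounds and the examples, and the main proof depends on none of them.

\subsection{Error Bound Analysis}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho_j=\hat s_j/s_j$ for $j\in M\cup\{r\}$ and $\rho_i=\rho_r$ for $i\in U$, so that every $|1-\rho_i|$ is at most $\epsilon$. The vectors $v_r$, $o$ and $o'$ are weighted averages of $v_1,\dots,v_n$, so we may translate all values and assume $o'=0$. Multiplying the numerator of $o'$ by $\rho_r$ and substituting \eqref{eq:merge} gives
\begin{equation}\label{eq:balance}
0=\sum_{i\in U}\rho_rp_is_iv_i+p_r\hat s_rv_r=\sum_{i=1}^n\rho_ip_is_iv_i,
\qquad\text{that is,}\qquad \sum_{i=1}^n\rho_iA_iv_i=0 .
\end{equation}
By (H2), one ball of radius $\gamma$ contains all the values. It also contains their average $o'=0$, so $\|v_i\|\le2\gamma$ for all $i$. Subtracting \eqref{eq:balance} from $o=\sum_iA_iv_i$, we obtain
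\[
\Theta=\Big\|\sum_{i=1}^n(1-\rho_i)A_iv_i\Big\|\le2\epsilon\gamma .
\]
This implies \eqref{eq:old} for $\epsilon\gamma>0$, because then $(1+\epsilon)/(1-\epsilon)^2>1$.
\end{proof}

The derivation of \eqref{eq:balance} used neither (H1) nor (H2). In arbitrary coordinates, it reads
\begin{equation}\label{eq:reweight}
o'=\sum_{i=1}^nA_i'v_i,\qquad A_i'=\frac{\rho_iA_i}{\sum_{l=1}^n\rho_lA_l}.
\end{equation}

\subsection{Lossless Merging}\label{app:lossless}

\begin{proof}[Proof of Lemma~\ref{lem:lossless}]
By \eqref{eq:key}, we have $\ln\hat s_r=C\sum_{j\in M}\pi_j\ln\hat s_j$ and $\ln s_r=C\sum_{j\in M}\pi_j\ln s_j$. Hence
\begin{equation}\label{eq:logrho}
\ln\rho_r=C\sum_{j\in M}\pi_j\ln\rho_j .
\end{equation}
In case (a), $\rho_j=1$ on $M$, so $\rho_r=1$. In case (b), $\rho_j$ is constant on $M$ and $C=1$, so $\rho_r$ equals that constant. In both cases all $\rho_i$ agree, and \eqref{eq:reweight} gives $o'=o$.
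\end{proof}

\subsection{Refined Bounds}\label{app:sharp}

Let $\kappa=(1+\epsilon)/(1-\epsilon)$. The two constants in Theorem~\ref{thm:sharp} are
\[
\frac{2\epsilon}{1-\epsilon}=\kappa-1,\qquad
\frac{\epsilon}{1+\sqrt{1-\epsilon^2}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Assume again that $o'=0$, and divide \eqref{eq:balance} by $\rho_r$ before subtracting it from $o$. The terms in $U$ cancel, leaving
\[
o=\sum_{j\in M}\frac{\rho_r-\rho_j}{\rho_r}\,A_jv_j .
\]
Each fraction has absolute value at most $2\epsilon/(1-\epsilon)$. For $j\in M$, the ball of radius $\gamma$ about $v_j$ contains $o'=0$, so $\|v_j\|\le\gamma$. The triangle inequality gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
We compare the two averages $o=\sum_iA_iv_i$ and \eqref{eq:reweight}. The terms in $U$, if there are any, share the factor $\rho_r$. Replacing them by one term, with their total weight and their $A$-weighted mean value, therefore changes neither average. By (H2) and convexity, any two of the remaining values are at distance at most $\gamma$.

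If $A'=A$, then $\Theta=0$. Otherwise, let
\[
S=\{i:A_i'>A_i\},\qquad x=\sum_{i\in S}A_i\in(0,1),\qquad \delta=\sum_{i\in S}(A_i'-A_i).
\]
The positive and negative parts of $A'-A$ both have mass $\delta$. Thus $o'-o$ is $\delta$ times a difference of two convex combinations of the values, and $\Theta\le\delta\gamma$. The last step is the known total variation bound \cite{rkw,cohen}. Since all $\rho_i$ lie in $[1-\epsilon,1+\epsilon]$,
\[
\delta\le\frac{\kappa x}{\kappa x+1-x}-x
=\frac{\kappa-1}{\kappa/(1-x)+1/x}
\le\frac{\kappa-1}{(\sqrt\kappa+1)^2}
=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
where the second inequality is Cauchy--Schwarz with $(1-x)+x=1$.
\end{proof}

\subsection{Extremal Caches}\label{app:example}

Fix $\epsilon,m\in(0,1)$, $\gamma>0$ and $\lambda>1$. Let $D=\frac14\ln\frac{27}{16}>0$, and define $L$ by
\[
L+D=\frac{D\ln(1+\epsilon)}{\ln\lambda}>0 .
\]
Take $d=1$, $q=1$, $n=3$, $M=\{1,2\}$, unit votes, $v_1=v_2=\gamma$ and $v_3=0$. Set
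\[
\hat s_1=\tfrac12e^L,\qquad \hat s_2=\tfrac32e^L,\qquad
s_j=\frac{\hat s_j}{1+\epsilon}\ \ (j=1,2),\qquad
s_3=\frac{1-m}{m}(s_1+s_2).
\]
These scores are realized by the keys $k_i=\ln s_i$. Then $A_M=m$, (H2) holds, and $\rho_1=\rho_2=1+\epsilon$.

The merging rule gives $\hat s_r=e^L$, $(\pi_1,\pi_2)=(\frac14,\frac34)$ and $C=L/(L+D)$. By \eqref{eq:logrho},
\[
\rho_1/\rho_r=(1+\epsilon)^{1-C}=(1+\epsilon)^{D/(L+D)}=\lambda .
\]
Therefore \eqref{eq:reweight} yields
\begin{equation}\label{eq:example}
\frac{\Theta}{\gamma}=\frac{\lambda m}{\lambda m+1-m}-m=\frac{(\lambda-1)m(1-m)}{\lambda m+1-m}.
\end{equation}

\textbf{Optimality.} Choose $\lambda=\kappa$. Then $\rho_r=1-\epsilon$, so (H1) holds. As $m\to0$, the ratio $\Theta/(A_M\gamma)$ tends to $\kappa-1$. At $m=1/(1+\sqrt\kappa)$, we have $\Theta/\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This completes the proof of Theorem~\ref{thm:sharp}.

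\textbf{Necessity of the Index $r$.} Choose $\lambda=9$ and $m=\frac14$. Then (H1) holds for $j\in M$, while \eqref{eq:example} gives $\Theta=\gamma/2$ however small $\epsilon$ is. This is the cache used in Section~\ref{sec:ablation}.

\section{Additional Discussion}

\subsection{Limitations}

Our theorem has the same scope as the original one. It concerns one merge in one head, evaluated at an arbitrary later step, with the same query and the same unmerged entries on both sides. It does not track errors through layers or successive merges, and it does not show that a particular predictor satisfies (H1).

\subsection{Comparison with Earlier Proofs}

After defining the merge, the proof in \cite{keepkv} takes six steps. In our notation, it
\begin{enumerate}
\item puts $o-o'$ over the product of the two normalizers, with a double sum as numerator;
\item substitutes the merging rule and extracts the coefficients $1-\rho_j/\rho_r$;
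\item bounds these coefficients by $2\epsilon/(1-\epsilon)$;
\item applies the triangle inequality to the double sum;
\item discards the unmerged mass from the remaining normalizer;
\item bounds $\sum_{j\in M}p_js_j/(p_rs_r)$ by $(1+\epsilon)/(1-\epsilon)$.
\end{enumerate}
Setting $o'=0$ removes steps 1, 5 and 6, because the merged normalizer never appears. Multiplying by $\rho_r$ removes step 3, because the coefficients $1-\rho_i$ are the very quantities bounded in (H1). What remains is the substitution and a triangle inequality for a single sum.

One could also start from the two-term decompositions in \cite{yangli,refinekv}. Reaching a bound in $\epsilon$ that way requires an estimate for the normalized mass of the merged set, a second estimate for the normalized distribution inside it, and a step that combines them. The identity \eqref{eq:balance} handles both errors at once and needs no estimate of a change in normalized weights.

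\end{document}
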